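# How Many Phenotypes Can Be Tested Against $d$ Markers? The Sharp Range of Chi-Squared Calibration for Hotelling and Cross-Covariance Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A phenome-wide association study (PheWAS) may test each of $p$ phenotypes against $d$ markers on $n$ subjects, using a Hotelling-type statistic and $\chi^2_d$ $p$-values. Multiplicity corrections need these $p$-values to have small relative error down to $1/p$. For Hotelling's statistic under bounded directional kurtosis, we prove that the relative error vanishes when
$$\log p=o\big(\min\{(nd)^{1/3},\ n^2/d^3\}\big).$$
The same range holds, under sub-Gaussian assumptions, for the cross-covariance statistic of Cai, Cai, Liao and Liu. For $2\le d\le n/4$ the order cannot be improved for either statistic. Beyond it, there are independent sub-Gaussian Hotelling tests for which the Benjamini–Hochberg procedure has false discovery rate (FDR) tending to one, with either $\chi^2$ or $F$ $p$-values.

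The classical barrier $\log p=o(n^{1/3})$ is therefore lifted by a moderately growing dimension, and the range reaches $\log p=o(n^{1/2})$ at $d\asymp n^{1/2}$. Within the range we obtain FDR control and a power guarantee. For bounded phenotypes and fixed $d$, appending pure-noise markers extends the calibration to $\log p=o(n^{1/2})$ with no first-order change in the signal strength sufficient for detection.

**Keywords:** Cramér-type moderate deviation, false discovery rate, Hotelling's $T^2$, PheWAS, Stein's method.

## 1 Introduction

Large-scale testing is usually carried out with approximate $p$-values. The rejection threshold lies far in the tail, so convergence in distribution does not justify the approximation. Fan, Hall and Yao (2007) asked how many $t$-tests can be calibrated by their limiting law. The answer is $\log p=o(n^{1/3})$. Liu and Shao (2014) showed that past this point the FDR of the Benjamini–Hochberg (B-H) procedure can tend to one. We answer the corresponding question when each test is multivariate and its dimension may grow.

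### 1.1 PheWAS with Many Markers

Cai, Cai, Liao and Liu (2019), hereafter CCLL, formulate PheWAS as simultaneous testing of the $p$ columns of a $d\times p$ cross-covariance matrix. Their null hypothesis is zero covariance rather than independence, and the data are not normal, so the null distribution is unknown. They identify the justification of the $\chi^2_d$ approximation as a central difficulty. They supply it for fixed $d$ and $p\le n^\beta$, assuming more than $8\beta+4$ moments.

Marker sets are often large, and one would expect each added marker to make the calibration worse. We show that in the worst case the opposite holds until $d$ is of order $\sqrt n$.

### 1.2 The Range of Chi-Squared Calibration

Put
$$L_*(n,d)=\min\{(nd)^{1/3},\ n^2/d^3\}.$$
Under a fourth-moment condition, we prove that the tail of Hotelling's statistic matches the $\chi^2_d$ tail in ratio at all levels above $e^{-L}$, provided $1\le L=o(L_*)$. No independence or symmetry of the coordinates is assumed. An explicit distribution shows that this order is sharp.

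| $d$ | fixed | $n^{1/4}$ | $n^{1/2}$ | $n^{5/9}$ | $n^{2/3}$ |
|---|---|---|---|---|---|
| order of $L_*$ | $n^{1/3}$ | $n^{5/12}$ | $n^{1/2}$ | $n^{1/3}$ | $1$ |

The $n^{1/3}$ barrier is caused by skewness, which is an odd function of the direction in which the sample mean deviates. In high dimension it largely cancels over directions. Bounds in terms of absolute third moments cannot see this cancellation. The difficulty is to establish it on events of probability $e^{-L}$, with only four moments and an estimated $d\times d$ covariance matrix.

We use the normal equations of a least-squares problem in two steps. They first turn the chi-squared Stein operator into an exact sum of leave-one-out terms. They then give a second identity, which shows that the cubic part of those terms has a small conditional mean.

### 1.3 Structure of the Paper

Section 2 defines the statistics and procedures. Section 3 states the results and compares them with earlier work. Section 4 describes the extremal example, and Section 5 discusses limitations. The proofs are in Section 6.

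## 2 Methodology

For vectors $\xi_1,\dots,\xi_n\in\mathbb R^d$, let $\Pi$ be the projection onto the column space of the $n\times d$ matrix with rows $\xi_k'$. Define
$$W=|\Pi\mathbf 1|^2,\qquad T=\frac{W}{1-W/n}\in[0,\infty].\tag{2.1}$$
Whenever $\hat\Sigma=n^{-1}\sum_k(\xi_k-\bar\xi)(\xi_k-\bar\xi)'$ is invertible, $T=n\bar\xi'\hat\Sigma^{-1}\bar\xi$. For i.i.d. $\xi_k$ we call $T$ *Hotelling's statistic*.

In PheWAS one observes $n$ i.i.d. copies of $(Y,X_1,\dots,X_p)$, with $Y\in\mathbb R^d$. The hypotheses are $H_{0i}:\sigma_i=0$, where $\sigma_i=\mathrm{Cov}(Y,X_i)$. The *cross-covariance statistic* $T_i$ of CCLL is (2.1) computed from the dependent vectors
$$\hat Z_{ki}=(Y_k-\bar Y)(X_{ki}-\bar X_i),\qquad 1\le k\le n.$$

Let $G(t)=P(\chi^2_d\ge t)$ and $P_i=G(T_i)$. The B-H procedure (Benjamini and Hochberg, 1995) at level $\alpha$ rejects the hypotheses with the $R$ smallest $p$-values, where $R=\max\{j:P_{(j)}\le\alpha j/p\}$. The B-Y procedure (Benjamini and Yekutieli, 2001) replaces $\alpha$ by $\alpha/s_p$, where $s_p=\sum_{j\le p}1/j$. We write $p_0$ for the number of true nulls and FDP for the false discovery proportion.

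## 3 Theoretical Results

We use one condition for each statistic. A vector $U$ is called $K$-sub-Gaussian if $E\exp\{(u'U)^2/K^2\}\le2$ for every unit vector $u$. Let $Z_i=(Y-EY)(X_i-EX_i)$ and $\Sigma_i=\mathrm{Cov}(Z_i)$.

**(M)** $\xi$ has mean zero and a nonsingular covariance matrix, and $E(u'\xi)^4\le K\{E(u'\xi)^2\}^2$ for all $u$.

**(S)** $\Sigma_i$ is nonsingular, and $X_i-EX_i$, $\Sigma_i^{-1/2}(Y-EY)$ and $\Sigma_i^{-1/2}(Z_i-\sigma_i)$ are $K$-sub-Gaussian.

Condition (S) holds if the phenotype is bounded, $Y$ is sub-Gaussian, and $\lambda_{\min}(\Sigma_i)$ is bounded below. In asymptotic statements $n\to\infty$ and $K$ is fixed, while $d$, $p$, $L$ and the distributions may depend on $n$.

### 3.1 The Sharp Range

**Theorem 3.1.** *Assume (M), let $L\ge1$, and put*
$$\varepsilon=\frac{L^{1/2}(d+L)^{5/2}}{nd}.$$
*There are $c,C>0$, depending only on $K$, such that if $\varepsilon\le c$ then Hotelling's statistic satisfies*
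$$\sup_{t:\,G(t)\ge e^{-L}}\Big|\frac{P(T\ge t)}{G(t)}-1\Big|\le C\varepsilon^{1/7}.$$
*The same bound holds for $W$.*

Since $\varepsilon\asymp(Ld^3/n^2)^{1/2}+L^3/(nd)$, we have $\varepsilon\to0$ exactly when $L=o(L_*)$.

**Theorem 3.2.** *If $1\le L=o(L_*)$, then, uniformly over pairs $(Y,X_i)$ satisfying (S) and $\sigma_i=0$,*
$$\sup_{t:\,G(t)\ge e^{-L}}\Big|\frac{P(T_i\ge t)}{G(t)}-1\Big|\to0.$$

**Theorem 3.3.** *Let $2\le d\le n/4$, $L\to\infty$ and $L/L_*\to\infty$. There are a distribution satisfying (M), and a pair $(Y,X_1)$ satisfying (S) with $\sigma_1=0$, both sub-Gaussian with an absolute constant $K$, for which the following hold.*

*(i) The suprema of $P(T\ge t)/G(t)$ and $P(T_1\ge t)/G(t)$ over $\{t:G(t)\ge e^{-L}\}$ both tend to infinity.*

*(ii) Let $L=\log p$, and compute Hotelling's statistic from each of $p$ independent samples from the first distribution. At every fixed level $\alpha\in(0,1)$, the B-H procedure has $\mathrm{FDR}\to1$. This holds with $\chi^2_d$ $p$-values and also with the exact normal-theory $F$ $p$-values.*

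**Remark 1.** For heavy-tailed PheWAS data, Theorem 3.1 can be applied to the i.i.d. vectors $(Y_{2k}-Y_{2k-1})(X_{2k,i}-X_{2k-1,i})/2$, whose mean is $\sigma_i$. These vectors need only satisfy (M) under the null, at some cost in efficiency.

### 3.2 FDR Control and Power Properties

**Theorem 3.4.** *Let $p\to\infty$ and $\log p=o(L_*)$. Suppose that the null statistics are Hotelling statistics satisfying (M), or cross-covariance statistics satisfying (S).*

*(i) Under arbitrary dependence among the tests, the B-Y procedure at level $\alpha_n\in[1/\log p,1)$ has $\mathrm{FDR}\le(1+o(1))\alpha_np_0/p$. In particular, $\mathrm{FDP}\to0$ in probability if $\alpha_n\to0$.*

*(ii) If the $p$ statistics are independent, the B-H procedure at a fixed level $\alpha$ has $\mathrm{FDR}=(1+o(1))\alpha p_0/p$.*

**Theorem 3.5.** *Let $p\to\infty$ and $\log p=o(L_*)$, and assume (S) for every $i$. Fix $\vartheta\in(0,1)$ and $c>2$, and put $\ell=(1-\vartheta)\log p$. Let $\mathcal S$ be a set of at least $p^\vartheta$ indices satisfying*
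$$\nu_i:=n\sigma_i'\Sigma_i^{-1}\sigma_i\ge c(\sqrt{d\ell}+\ell).$$
*Then the proportion of $\mathcal S$ rejected by the procedure in Theorem 3.4(i) tends to one in probability.*

When $d=o(\log p)$, this is the signal strength required in Theorem 3.4 of CCLL. Increasing $d$ can therefore improve the calibration at no first-order cost in the power guarantee.

**Corollary 3.6.** *Let $d$ be fixed, $p\to\infty$ and $\log p=o(\sqrt n)$. For every $i$ assume (S), $|X_i-EX_i|\le K$ and $\mathrm{Var}(X_i)\ge1/K$. Append to $Y$ a further $d'=\lceil(\log p)^2/\sqrt n\rceil$ independent standard normal coordinates, independent of the data, and use $\chi^2_{d+d'}$ $p$-values.*

*Then the null $p$-values satisfy $P(P_i\le x)/x\to1$ uniformly in $i$ and $x\in[p^{-2},1]$, and the conclusion of Theorem 3.4(i) holds. The conclusion of Theorem 3.5 holds under the condition $\nu_i\ge c\ell$ with $c>2$.*

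### 3.3 Relation with Existing Results

For $d=1$, relative approximations under third moments are due to Shao (1999) and Jing, Shao and Wang (2003). Liu and Shao (2013) treated fixed $d$ under $3+\delta$ moments and conjectured that three suffice. This was settled by Jing, Liu, Wang and Zhou (2026). Liu, Shao, Shi and Xu (2026) obtained finite-sample bounds by Stein's method. That line of work concerns the classical range $t=o(n^{1/3})$. For $t$-tests, bootstrap calibration is known to reach $\log p=o(\sqrt n)$ (Fan, Hall and Yao, 2007; Liu and Shao, 2014).

For fixed $d$, known covariance and exponential moments, Fang, Liu and Shao (2023) used cancellation of odd terms to obtain a relative error containing $t^3/n$. Our term $L^3/(nd)$ identifies the role of the dimension, for a studentized statistic.

At fixed significance levels, He, Meng, Zeng and Xu (2021) found the boundary $d=o(n^{2/3})$ for the normal likelihood ratio test of a mean. Pan and Zhou (2011) proved a central limit theorem for $T$ with $d$ proportional to $n$, in a model with independent components. Theorem 3.3 shows that, without such structure, $F$ calibration does not extend the range. To our knowledge, both the enlargement beyond $n^{1/3}$ and the boundary $L_*$ are new.

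Several tools are borrowed. The passage from a Stein identity to a relative error by a self-bounding inequality follows Chen, Fang and Shao (2013). Gaunt, Pickett and Reinert (2017) applied Stein's method a second time to exploit symmetry in chi-squared approximation. Lemma 6.1 combines the small-ball method of Koltchinskii and Mendelson (2015) with the projection representation of Eaton and Efron (1970).

## 4 An Exactly Solvable Example

Let $d\ge2$. With probability $1/2$ let $\xi=(1,\sqrt2\,\mathbf g')'$, where $\mathbf g\sim N(0,I_{d-1})$. Otherwise let $\xi=(-1,0,\dots,0)'$. Then $E\xi=0$, $\mathrm{Cov}(\xi)=I$, and $\xi$ is sub-Gaussian with an absolute constant.

Let $N$ count the observations of the first kind, and put $Q=(2N-n)/\sqrt n$. Let $U$ be the squared length of the projection of $\mathbf 1$ on the last $d-1$ columns of the data matrix. Given $N$, with $N\ge d$, rotation invariance yields
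$$U\sim N\cdot\mathrm{Beta}\big(\tfrac{d-1}2,\tfrac{N-d+1}2\big).$$
The residual of the first column on the others has squared length $n-U$, and its inner product with $\mathbf 1$ is $\sqrt nQ-U$. Hence
$$W=U+\frac{(\sqrt nQ-U)^2}{n-U}\ \ge\ U+\Big(Q-\frac U{\sqrt n}\Big)^2.\tag{4.1}$$

Informally, near $W=t$ the statistic behaves like a chi-squared variable with noncentrality $t^2/n$. This changes the logarithm of its tail by about $t^2(t-d)/(2nd)$, which has the order of $\varepsilon$. Section 6.5 gives the rigorous lower bound.

## 5 Discussion

The boundary $L_*$ is a worst-case statement with $K$ held fixed. Particular distributions may allow more tests, and adding rare variants may increase $K$. We do not claim that the exponent $1/7$ is optimal.

Our approximations concern one statistic at a time. We have therefore not extended to the larger range the theorem of CCLL that, under weak dependence, the FDP of their procedure converges to $\alpha p_0/p$. Under dependence we use the B-Y correction, whose cost vanishes to first order in Theorem 3.5 but can matter in finite samples. The same caution applies to the noise markers of Corollary 3.6.

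For the cross-covariance statistic, sharpness is proved for the tail approximation. The conclusion $\mathrm{FDR}\to1$ is proved for independent Hotelling tests.

## 6 Proofs

### 6.1 Preliminaries

By linear invariance assume $\mathrm{Cov}(\xi)=I$. Constants $c,C$ depend only on $K$. Put
$$D=d+L,\qquad\theta=(L/D)^{1/2},\qquad\gamma=d/(6D).$$
Then $\varepsilon=\theta D^3/(nd)\ge L^{1/2}D^{3/2}/n$. Thus, when $\varepsilon\le c$, the sample size $n$ is large and $D\le n^{2/3}$. We call a quantity *negligible* if it is bounded by $Cn^Ce^{-cn}$. Such a quantity is $O(n^{-1}e^{-L})$.

Let $g$ be the $\chi^2_d$ density, and define $t_L$ by $G(t_L)=e^{-L}$. Laurent and Massart (2000) give $t_L\le d+2\sqrt{dL}+2L$, so
$$\sqrt{t_L}\le\sqrt d+\sqrt{2L},\qquad t_L\le3D,\qquad t_L-d\le5\theta D.\tag{6.1}$$
We also use, for $0\le s\le t$ and $0<x\le1/e$,
$$\log\frac{G(s)}{G(t)}\le C\{1+(\sqrt t-\sqrt d)_+\}(\sqrt t-\sqrt s),\qquad 1-G(xd)\le(ex)^{1/2}.\tag{6.2}$$
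The second bound follows from Chernoff's inequality. For the first, the density of $(\chi^2_d)^{1/2}$ is log-concave, so its hazard rate increases. For $x\ge\sqrt d$, minus its logarithmic derivative is at most $2(x-\sqrt d)+4$ on $[x,x+1]$. The hazard rate at $x$ is therefore at most $C(1+x-\sqrt d)$.

For $n-3\le m\le n$, let $S_m=\sum_{k\le m}\xi_k$ and $V_m=\sum_{k\le m}\xi_k\xi_k'$. Let $W_m$ be the statistic $W$ of the first $m$ observations. The events $\mathcal E_m=\{V_m\succeq nI/(16K)\}$ increase with $m$.

**Lemma 6.1.** *We have $P(\mathcal E_m^c)\le e^{-cn}$. For a constant $C_1$,*
$$E[(W+d)^2\,1\{W>C_1D\}]\le Ce^{-2D}.\tag{6.3}$$

*Proof.* By the Paley–Zygmund inequality, $P(|u'\xi|\ge1/2)\ge9/(16K)$ for unit $u$. The sets $\{x:|u'x|\ge1/2\}$ form a VC class of dimension at most $Cd$. The expected uniform deviation of their empirical frequencies is thus at most $C\sqrt{d/n}$. By the bounded differences inequality, with probability at least $1-e^{-cn}$ each set contains at least $n/(4K)$ observations. This implies $\mathcal E_m$.

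On $\mathcal E_n$ choose a unit $u$ with $u'S_n=(W\,u'V_nu)^{1/2}$. An independent copy of the sample satisfies $u'\tilde S_n\le2\sqrt n$ and $u'\tilde V_nu\le4n$ with conditional probability at least $1/2$. In that case the statistic $W^s$ of the differences $\xi_k-\tilde\xi_k$ satisfies $\sqrt{W^s}\ge c(\sqrt W-C)$.

By symmetry, $W^s$ has the law of $|\Pi^s\mathbf e|^2$. Here $\mathbf e$ is a Rademacher vector independent of a projection $\Pi^s$ of rank at most $d$. With $\mathbf g$ standard normal,
$$Ee^{W^s/4}=Ee^{\mathbf g'\Pi^s\mathbf e/\sqrt2}\le Ee^{|\Pi^s\mathbf g|^2/4}\le2^{d/2}.$$
Since $W\le n$, it follows that $P(W\ge w)\le3e^{-cw}$ for $w\ge Cd$. This gives (6.3). ∎

**Adding one observation.** Fix $m\le n-1$ and work on $\mathcal E_m$. Write
$$M=V_m^{-1},\quad\lambda=MS_m,\quad w=W_m,\quad r=w+d,\quad\xi=\xi_{m+1}.$$
A subscript $+$ marks the same quantities for $m+1$ observations. Put
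$$a=\lambda'\xi,\quad v=M\xi,\quad h=\xi'M\xi,\quad\beta=\frac{1-a}{1+h},\quad\tau=|a|+\sqrt h.$$
The Sherman–Morrison formula gives
$$M_+=M-\frac{vv'}{1+h},\qquad M_+\xi=\frac v{1+h},\qquad\lambda_+=\lambda+\beta v,$$
$$y:=\lambda_+'\xi=\frac{a+h}{1+h}=1-\beta,\qquad\Delta:=w_+-w=1-\frac{(1-a)^2}{1+h}\le1.$$
In particular $|y|\le\tau$.

Let $E_m$ and $\|\cdot\|_4$ denote expectation and $L^4$ norm given the first $m$ observations. Since $\|M\|\le C/n$ and $E|\xi|^4\le Kd^2$,
$$|\lambda|+\|\tau\|_4\le C\sqrt{r/n}\le C,\quad\|\sqrt h\|_4\le C\sqrt{d/n},\quad|v|^2\le Ch/n,\quad\|z'v\|_4\le C|z|/n,\tag{6.4}$$
where $z$ is any vector determined by those observations.

An *envelope* is a positive nondecreasing function $\omega\le C$ on $[0,\infty)$ such that
$$\omega(w+s)\le e^{(1-\gamma)s/2}\omega(w)\qquad(s\ge0).$$
As $\Delta\le1$, we have $\omega\le C\omega(w)$ between $w$ and $w_+$.

Put $I_k=E[(W+d)^k\omega(W)]$ for $k=1,2$. By (6.4), $\Delta\ge-C$ with conditional probability at least $3/4$. Applying this at most three times gives
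$$E[1_{\mathcal E_m}(W_m+d)^k\omega(W_m)]\le CI_k.\tag{6.5}$$

### 6.2 Cancellation of the Cubic Terms

Let $\kappa(x_1,x_2,x_3)=E\{(x_1'\xi)(x_2'\xi)(x_3'\xi)\}$ be the deterministic third-moment form. It satisfies $|\kappa(x_1,x_2,x_3)|\le C|x_1||x_2||x_3|$. For a symmetric matrix $J$ let $\kappa[J]=E\{(\xi'J\xi)\xi\}$. The spectral decomposition gives $|\kappa[J]|\le C\|J\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

On $\mathcal E_m$ define
$$A_m^{(j)}=n^j\lambda'\kappa[M^j]\quad(j=1,2),\qquad B_m=n\kappa(\lambda,\lambda,\lambda),$$
and set both equal to zero off $\mathcal E_m$.

**Lemma 6.2.** *Let $\omega$ be an envelope and let $H\in C^1$ satisfy $|H|,|H'|\le\omega$. Up to negligible terms,*
$$|E\,A_l^{(j)}H(W_l)|\le\frac{CdI_1}{\gamma n}\quad(l=n-2,\,n-1),\qquad|E\,B_{n-1}H(W_{n-1})|\le\frac Cn\Big(\frac{I_2}\gamma+\frac{dI_1}{\gamma^2}\Big).$$

*Proof.* Define
$$F(w)=\tfrac12\int_0^\infty e^{-s/2}H(w+s)\,ds.\tag{6.6}$$
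Then $F-2F'=H$ and $|F|,|F'|,|F''|\le\omega/\gamma$.

Let $z$ be either $n^j\kappa[M^j]$ or $n\kappa[\lambda\lambda']$, and let $z_+$ be its version for $m+1$ observations. On $\mathcal E_{m+1}$,
$$\lambda_+=\sum_{k\le m+1}M_+\xi_k=\sum_{k\le m+1}M_+\xi_k\,(\xi_k'\lambda_+).$$
Use the first expression for the term $F$ and the second for the term $2F'$. Exchangeability gives
$$E[1_{\mathcal E_{m+1}}z_+'\lambda_+H(w_+)]=(m+1)E[1_{\mathcal E_{m+1}}z_+'M_+\xi\,\{F(w_+)-2yF'(w_+)\}].$$
On $\mathcal E_{m+1}$ we have $|z_+|\le Cn$, $|M_+\xi|\le C$ and $|y|\le\sqrt n$. Replacing the indicator on the right by $1_{\mathcal E_m}$ therefore has a negligible effect. It remains to estimate
$$(m+1)E[1_{\mathcal E_m}z_+'v\,\Psi],\qquad\Psi=\frac{F(w_+)-2yF'(w_+)}{1+h}.\tag{6.7}$$

Put $\Omega=\omega(w)/\gamma$. Then
$$|\Psi|\le C\frac{1+|a|}{1+h}\Omega,\qquad|\Psi-F(w)|\le C\tau^2\Omega.\tag{6.8}$$
For $\tau>1$ the second bound follows from the first. For $\tau\le1$ it holds because $\Delta=2a+O(\tau^2)$ and $y=a+O(\tau^2)$, so the first-order terms cancel. Since $E_mv=0$, (6.4) and (6.8) yield
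$$n|E_m\,z'v\Psi|\le C|z|\,r\,\Omega/n.\tag{6.9}$$

*The terms $A^{(j)}$.* Take $z=n^j\kappa[M^j]$ and $m=l-1$, so that $|z|\le Cd$. We have $\|M_+^j-M^j\|_*\le Cn^{1-j}|v|^2$, hence $|z_+-z|\le Ch$. Therefore
$$nE_m|(z_+-z)'v\Psi|\le C\sqrt n\,E_m\{h^{3/2}(1+|a|)\}\,\Omega\le Cd^{3/2}\Omega/n\le Cdr\Omega/n.$$
Together with (6.9) and (6.5), this proves the first bound.

*The term $B$.* Take $z=n\kappa[\lambda\lambda']$ and $m=n-2$. Then $|z|\le Cr$ and
$$(z_+-z)'v=2n\beta\,\kappa(\lambda,v,v)+n\beta^2\kappa(v,v,v).$$
By (6.8),
$$|\beta^2\kappa(v,v,v)\Psi|\le Cn^{-3/2}\,\frac{h^{3/2}(1+|a|)^3}{(1+h)^3}\,\Omega\le Cn^{-3/2}\tau^3\Omega.$$
The conditional contribution of the second summand to (6.7) is thus at most $Cr^{3/2}\Omega/n$.

In the first summand, $|\beta\Psi-F(w)|\le C(\tau+\tau^2)\Omega$. Replacing $\beta\Psi$ by $F(w)$ therefore costs at most
$$Cn|\lambda|\,E_m\{h(\tau+\tau^2)\}\,\Omega\le Cdr\Omega/n.$$
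Finally, $E_m\kappa(\lambda,v,v)=\lambda'\kappa[M^2]$. With (6.9) and (6.5), the quantity (6.7) equals
$$\frac{2(n-1)}n\,E\,A^{(2)}_{n-2}F(W_{n-2})+O\Big(\frac{I_2}{\gamma n}\Big).$$
Apply the first bound of the lemma to the function $\gamma F$. ∎

**Proposition 6.3.** *Let $\omega$ be an envelope and let $f\in C^3$ satisfy $|f^{(j)}|\le\omega$ for $0\le j\le3$. Up to a negligible term,*
$$|E\{(W-d)f(W)-2Wf'(W)\}|\le\frac Cn\Big(\frac{I_2}\gamma+\frac{dI_1}{\gamma^2}\Big).$$

*Proof.* Let $y_k=(\Pi\mathbf 1)_k$. On $\mathcal E_n$ we have $W=\sum_ky_k=\sum_ky_k^2$ and $d=\sum_k\Pi_{kk}$. Take $m=n-1$. On $\mathcal E_{n-1}$ we have $y_n=y$ and $y_n-\Pi_{nn}=a/(1+h)$. By exchangeability, the expectation equals $nE[1_{\mathcal E_{n-1}}\Phi]$ up to a negligible term, where
$$\Phi=\frac a{1+h}f(w_+)-2y^2f'(w_+).$$

For $\tau\le1$,
$$\frac a{1+h}=a-ah+O(\tau^5),\qquad\Delta=2a+h-a^2+O(\tau^3),\qquad y^2=a^2+2ah+O(\tau^4).$$
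Taylor's formula then gives
$$\Phi=af(w)-ah\,(f+3f')(w)-a^3(f'+2f'')(w)+O(\tau^4\omega(w)).$$
This also holds for $\tau>1$, since every term is then $O(\tau^3\omega(w))$.

Now $E_ma=0$, $nE_m(ah)=A^{(1)}_{n-1}$, $nE_ma^3=B_{n-1}$ and $nE_m\tau^4\le Cr^2/n$. Lemma 6.2 and (6.5) complete the proof. ∎

### 6.3 Proof of Theorem 3.1

*Step 1: an envelope.* Define
$$\phi_-(w)=\frac{1-G(w)}{2wg(w)}=\frac12\int_0^1x^{d/2-1}e^{w(1-x)/2}dx,$$
$$\phi_+(w)=\frac{G(w)}{2wg(w)}=\frac12\int_1^\infty x^{d/2-1}e^{w(1-x)/2}dx.$$
Then $\phi_-\ge1/d$ and $0\le\phi_-^{(j)}\le\phi_-$ for all $j$. The function $\phi_+$ decreases. Also $\phi_+(w)\ge1/(w+1)$, because $x^{d/2-1}\ge e^{-(x-1)/2}$ for $x\ge1$.

Fix $0<t\le t_L$ and put $\omega(w)=G(t)\phi_-(w\wedge t)$. We have $\omega(t)=G(t)\phi_-(t)=(1-G(t))\phi_+(t)$. The preceding facts and Stirling's formula give
$$\frac1{2(t+d)}\le\omega(t)\le\frac1{2dg(d)}\le\frac C{\sqrt d}\le C\theta.\tag{6.10}$$

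The logarithmic derivative of $\phi_-$ is $\{1-\bar x(w)\}/2$, where $\bar x(w)$ is the mean of the density proportional to $x^{d/2-1}e^{-wx/2}$ on $(0,1)$. This mean decreases in $w$. By Markov's inequality,
$$\bar x(3D)=\frac{E(\chi^2_d\mid\chi^2_d\le3D)}{3D}\ge\frac{d\,P(\chi^2_{d+2}\le3D)}{3D}\ge\gamma.$$
Since $t\le3D$, the function $\omega$ is an envelope.

*Step 2: bounding $I_k$.* Let $\Gamma=\sup_{0\le s\le t_L}P(W\ge s)/G(s)$, which lies in $[1,e^L]$. The function $\psi(w)=(w\wedge t+d)^k\omega(w)$ is nondecreasing and constant beyond $t$. Hence $E\psi(W)\le\Gamma E\psi(\chi^2_d)$. Moreover,
$$\frac{E\psi(\chi^2_d)}{G(t)}=\int_0^t(w+d)^k\phi_-(w)g(w)\,dw+(t+d)^k\omega(t)\le C\theta D^k.$$
Here we used $\phi_-\le C\theta$ on $[0,d]$. On $[d,t]$ we used $\phi_-g\le1/(2w)\le1/(w+d)$ and (6.1).

By (6.3), we also have $E[(W+d)^k1\{W>t\}]\le C\Gamma D^kG(t)$. Combining these bounds with (6.10),
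$$I_k\le C\Gamma\theta D^kG(t),\qquad k=1,2.$$
The right side of Proposition 6.3, including its negligible term, is therefore at most $C\Gamma\varepsilon G(t)$.

*Step 3: the Stein equation.* Let $\delta=\varepsilon^{2/7}$ and $\delta d\le t\le t_L$. Let $\iota_t$ be the distribution function of a smooth law on $[t,t+\delta]$, with $|\iota_t^{(j)}|\le C\delta^{-j}$ for $j\le2$. The function
$$f(w)=\int\frac{G(w\vee s)\{1-G(w\wedge s)\}}{2wg(w)}\,d\iota_t(s)$$
solves
$$(w-d)f(w)-2wf'(w)=\iota_t(w)-E\iota_t(\chi^2_d),\tag{6.11}$$
because $(2wg)'=(d-w)g$.

For $w\le t$ we have $f=\phi_-\,E\iota_t(\chi^2_d)$, so $|f^{(j)}|\le\omega$. For $w\ge t$ the integrand is at most $G(s)\phi_-(s)\le2\omega(t)$. On this range we also have $d/w\le1/\delta$ and, by (6.10), $1/w\le4\omega(t)/\delta$.

Differentiating (6.11) gives
$$2wf^{(j+1)}=(w-d-2j)f^{(j)}+jf^{(j-1)}-\iota_t^{(j)},\qquad j=1,2.$$
These equations and (6.11) show that $|f^{(j)}|\le C\delta^{-j}\omega$ for $j\le3$. Apply Proposition 6.3 to $c\delta^3f$. Since $\varepsilon\delta^{-3}=\sqrt\delta$,
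$$|E\iota_t(W)-E\iota_t(\chi^2_d)|\le C\Gamma\sqrt\delta\,G(t).$$

*Step 4: conclusion.* Let $2\delta d\le t\le t_L$. We have $\iota_t\le1_{[t,\infty)}\le\iota_{t-\delta}$, and (6.2) gives $G(t-\delta)/G(t+\delta)\le1+C\sqrt\delta$. Thus
$$|P(W\ge t)/G(t)-1|\le C\Gamma\sqrt\delta.$$
This extends to $t<2\delta d$ by monotonicity, since $G(2\delta d)\ge1-C\sqrt\delta$. In particular $\Gamma\le1+C\Gamma\varepsilon^{1/7}$. For small $c$ this gives $\Gamma\le2$, which proves the bound for $W$.

Finally, $T\ge t$ if and only if $W\ge t'=t/(1+t/n)$. By (6.1) and (6.2),
$$\log\{G(t')/G(t)\}\le CL^{1/2}D^{3/2}/n\le C\varepsilon.\qquad∎$$

### 6.4 Proof of Theorem 3.2

Drop the index $i$. Assume $EY=0$, $EX=0$ and $\Sigma=I$, and put $\xi_k=Y_kX_k-\sigma$. Condition (S) implies (M) for $\xi$, with a different constant. We allow $\sigma\ne0$ in Step 1 for later use.

*Step 1: the effect of centering.* Let $\hat W$ be the statistic $W$ computed from
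$$\hat Z_k-\sigma=\xi_k-\bar XY_k-\bar YX_k+\bar X\bar Y.$$
Put $\rho=\sqrt{D/n}$. The standard net argument with Bernstein's inequality (Vershynin, 2018, Chapter 4) applies to the sub-Gaussian vector $(\xi,Y,X)\in\mathbb R^{2d+1}$. Outside an event of probability $4e^{-2D}$, its sample mean and sample second-moment matrix are within $C\rho$ of their expectations, in Euclidean and operator norm respectively.

Let $e=E(X\xi)$. The vectors $\hat Z_k-\sigma$ have mean $\bar\xi-\bar X\bar Y$. Outside the exceptional event, their second-moment matrix is $V_n/n-J+O(\rho^2)$, where
$$J=\bar X\,E(\xi Y'+Y\xi')+\bar Ye'+e\bar Y'.$$
Expanding the inverse gives
$$\hat W/n=W/n-2\bar X\,\bar Y'\bar\xi+\bar\xi'J\bar\xi+O(\rho^4).$$
Put $\Lambda_1=\sqrt n\,e'\bar\xi$ and $\Lambda_2=\sqrt n(\bar X-e'\bar\xi)$. We obtain
$$|\hat W-W|\le\frac{CD}{\sqrt n}(|\Lambda_1|+|\Lambda_2|)+\frac{CD^2}n.\tag{6.12}$$

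*Step 2: the linear statistics in the tail of $W$.* Fix $A>0$ and let $s_0=A\theta D/\sqrt n$. Then $s_0^2\le A^2\varepsilon\to0$. We claim that, for $\Lambda\in\{\Lambda_1,\Lambda_2\}$, $0\le t\le t_L$ and large $n$,
$$E[\{\cosh(s_0\Lambda)-1\}1\{W\ge t\}]\le C_A\,\varepsilon\,G(t).\tag{6.13}$$

Use the envelope $\omega(w)=\{1+e^{-(1-\gamma)(w-t)/2}\}^{-1}$, and put $\mu(s)=Ee^{s\Lambda}\omega(W)$. Suppose that $H$, $H'$, $H''$ and the function $F$ of (6.6) are all bounded in absolute value by $\omega$. We first show that, for $|s|\le s_0$,
$$|E\,\Lambda e^{s\Lambda}H(W)|\le C(|s|+D/\sqrt n)\{\mu(s)+G(t)\}.\tag{6.14}$$

Take $m=n-1$ and write $\Lambda=\Lambda_-+\zeta/\sqrt n$, where $\zeta$ is the contribution of the last observation. By exchangeability, the expectation in (6.14) equals $\sqrt n\,E[\zeta e^{s\Lambda}\Theta]$, with $\Theta$ chosen as follows.

- For $\Lambda_1$, use $S_n=\sum_k\xi_ky_k$ and take $\Theta=F(W)-2y_nF'(W)$. On $\mathcal E_m$ this equals $F(w)+O(\tau^2\omega(w))$.
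- For $\Lambda_2$, take $\Theta=H(W)$. On $\mathcal E_m$ this equals $H(w)+2aH'(w)+O(\tau^2\omega(w))$. Here $E_m(\zeta a)=0$, because $X-e'\xi$ is uncorrelated with $\xi$.

The variables $\zeta$ and $\Lambda$ are centered and sub-Gaussian, so the contribution of $\mathcal E_m^c$ is negligible. In both cases, on $\mathcal E_m$,
$$\sqrt n\,|E_m\,\zeta e^{s\zeta/\sqrt n}\Theta|\le C(|s|+r/\sqrt n)\,\omega(w).$$
With conditional probability at least $1/2$ we have both $\Delta\ge-C$ and $|\zeta|\le C$. As in (6.5), the resulting bound is at most
$$CE[e^{s\Lambda}\{|s|+(W+d)/\sqrt n\}\,\omega(W)].$$
Split this expectation at $W=C_1D$. The Cauchy–Schwarz inequality and (6.3) control the upper part, and (6.14) follows.

Now $\int_0^{s_0}(s+D/\sqrt n)\,ds\le C_A\theta D^2/n=6C_A\gamma\varepsilon$. Taking $H=\gamma\omega$ in (6.14) and applying Gronwall's inequality gives $\mu(s)\le C_A\{\mu(0)+G(t)\}$ for $|s|\le s_0$.

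Since $\omega(w)\le\min\{1,e^{(1-\gamma)(w-t)/2}\}$, Theorem 3.1 gives
$$\mu(0)\le2G(t)+2tg(t)\int_0^1x^{d/2-1}e^{\gamma t(1-x)/2}dx\le\frac{CG(t)}\gamma.$$
For the last step, $\gamma t\le d/2$ implies $e^{\gamma t(1-x)/2}\le x^{-d/4}$. Also $2tg(t)=G(t)/\phi_+(t)\le(t+1)G(t)$.

Finally let $H_0(w)=(1+e^{t-w})^{-1}$. Its transform (6.6) is at most $2\min\{1,e^{(w-t)/2}\}\le4\omega(w)$, so (6.14) applies to $H_0/4$. Integrating in $s$ yields
$$|E(e^{\pm s_0\Lambda}-1)H_0(W)|\le C_A\,\varepsilon\,G(t).$$
Averaging the two signs and using $H_0\ge1/2$ on $[t,\infty)$ proves (6.13).

*Step 3: conclusion.* Enlarge $L$ so that $L\to\infty$, while $\varepsilon\to0$ still holds and only $t\le t_{L/2}$ need be treated. By monotonicity and (6.2), it suffices to consider $t\ge\eta d$ for each fixed $\eta>0$. By (6.1) and (6.2),
$$G(s)\le e^{C_\eta\theta(t-s)}G(t)\qquad(s\le t,\ \eta d\le t\le t_L).$$
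In particular $t_{L/2}+1/\theta\le t_L$ for large $n$.

Write (6.12) as $\theta|\hat W-W|\le\Xi+o(1)$, where $\Xi=C\theta Dn^{-1/2}(|\Lambda_1|+|\Lambda_2|)$. Fix $x\in(0,1/2)$. For large $n$,
$$P(\hat W\ge t)\le P\Big(W\ge t-\frac{2x}\theta\Big)+\sum_{j\ge1}P\Big(\Xi>jx,\ W\ge t-\frac{(j+2)x}\theta\Big)+4e^{-2D}.$$
By (6.13) and convexity of $\cosh$, the sum is at most
$$o(1)\,G(t)\sum_{j\ge1}\frac{e^{C_\eta(j+2)x}}{\cosh(2C_\eta jx)-1}=o(G(t)).$$
Similarly,
$$P(\hat W\ge t)\ge P(W\ge t+2x/\theta)-P(\Xi>x,\,W\ge t)-4e^{-2D},$$
and the last two terms are $o(G(t))$. Apply Theorem 3.1 and let $x\to0$. The passage from $\hat W$ to $T_i$ is the one at the end of Section 6.3. ∎

### 6.5 Proof of Theorem 3.3

Use the distribution of Section 4. We first record a density bound. Suppose $k\ge1$ and $k+2\le3N/4$. Let $q$ be the ratio of the density of $N\cdot\mathrm{Beta}(k/2,(N-k)/2)$ to the $\chi^2_k$ density. Then
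$$q(u)\ge e^{-(u-k-2)^2/N}\quad(u\le3N/4),\qquad\sup q\le C.\tag{6.15}$$

Indeed, $(\log q)'(u)=(k+2-u)/\{2(N-u)\}$. So $q$ is largest at $k+2$, where it must be at least one. Also $q(u)\ge q(k+2)e^{-(u-k-2)^2/N}$ for $u\le3N/4$. Integrating this against the $\chi^2_k$ law over $[k-4\sqrt k,k]$, a set of probability at least $3/8$, bounds $q(k+2)$.

**Claim.** *Fix $A,C_2>0$. Every subsequence has a further subsequence and thresholds $w$ such that $\log\{1/G(w)\}=o(L)$ and, for large $n$,*
$$P\{W\ge w+C_2(1+w)/\sqrt n\}\ge A\,G(w).$$

We may pass to a subsequence in one of three cases. Below, $b$ is a large constant and $c$ is absolute. By log-concavity, the hazard rate of $\chi^2_d$ at $u$ is at least $(u-d)/(2u)$.

*Case 1: $d/n^{2/3}\to\infty$.* Here $U=d+O_P(\sqrt d)$ and $Q=O_P(1)$. Thus (4.1) gives $W\ge d+(1-o_P(1))d^2/n$, and $d^2/n\gg\sqrt d$. Take $w=d+b\sqrt d$. The probability in the claim tends to one, while $G(w)\le2/b^2$ and $G(w)$ is bounded away from zero.

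*Case 2: $d/\sqrt n\to\infty$ and $d=O(n^{2/3})$.* Take $b$ so large that $bn/d\ge d^2/n$, and put $w=d+2bn/d$. By (6.2), $\log\{1/G(w)\}=O(1+n^2/d^3)=o(L)$.

Suppose $-1\le Q\le0$ and $w-d^2/(2n)\le U\le w$. Then (4.1) gives $W\ge w+d^2/(2n)$, and $d^2/n\gg w/\sqrt n$.

On this interval $U-d=o(\sqrt n)$. By (6.15), the conditional density of $U$ there is at least $(1-o(1))$ times the $\chi^2_{d-1}$ density, which is $(1+o(1))g$. The hazard rate on the interval is at least $bn/(4d^2)$. The event therefore has probability at least $c(e^{b/8}-1)G(w)$, which suffices for large $b$.

*Case 3: $d/\sqrt n\to\pi_0\in[0,\infty)$.* Put $w=(bnd)^{1/3}$, with $b$ large enough that $w\ge3d$. Then $G(w)\ge e^{-w/2}$ and $w=O(L_*)=o(L)$. Let $x=1/4$ if $\pi_0=0$, and $x=b^{1/4}$ otherwise. In either case $x\le\sqrt d/4$ for large $n$.

Let $Q^*\sim N(0,1)$ and $U^*\sim\chi^2_{d-1}$ be independent. Then $R^*=Q^{*2}+U^*\sim\chi^2_d$ is independent of $Q^*/\sqrt{R^*}$. The latter has density at least $c\sqrt d\,e^{-du^2}$ on $|u|\le1/2$. Consequently the event
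$$-2x\le\sqrt d\,Q^*/\sqrt{R^*}\le-x,\qquad w-x\sqrt b/2\le R^*\le w$$
has probability at least $ce^{-4x^2}(e^{x\sqrt b/8}-1)G(w)$.

On this event $U^*\ge3R^*/4$, so $2|Q^*|U^*/\sqrt n\ge(3/2-o(1))x\sqrt b$. Hence
$$U^*+(z-U^*/\sqrt n)^2\ge w+x\sqrt b/2\qquad\text{for every }z\le Q^*.$$
Also $|Q^*|=O(n^{1/6})$ on the event. Round $Q^*$ down to the lattice supporting $Q$. By Stirling's formula for the symmetric binomial law, the probabilities of the lattice points in this range agree with those of $Q$ up to a factor $1+o(1)$.

Apply (6.15), with $N\ge n/3$, and then (4.1). This gives
$$P(W\ge w+x\sqrt b/2)\ge c\,e^{-4x^2-3w^2/n}\,(e^{x\sqrt b/8}-1)\,G(w).$$
Here $w^2/n\to(b\pi_0)^{2/3}$. For either choice of $x$, the limiting factor in front of $G(w)$ tends to infinity with $b$. For large $b$, the margin $x\sqrt b/2$ also exceeds $\lim C_2(1+w)/\sqrt n=C_2(b\pi_0)^{1/3}$. The claim is proved.

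*Proof of (i).* For Hotelling's statistic, use the claim and $T\ge W$.

For the cross-covariance statistic, let $X$ be a Rademacher variable independent of $\xi$, and put $Y=X\xi$. Then $EX=0$, $EY=0$ and $YX=\xi$, so (S) holds with $\sigma=0$.

Condition on $\xi_1,\dots,\xi_n$, and choose $\lambda$ with $\lambda'\xi_k=y_k$ for all $k$. Then $\lambda'\hat Z_k=y_k-\delta_k$, where
$$\delta_k=\bar XX_ky_k+(\lambda'\bar Y)(X_k-\bar X).$$
The least-squares characterization of $\hat W$ gives
$$n-\hat W\le\sum_k(1-y_k+\delta_k)^2=n-W+2\sum_k(1-y_k)\delta_k+\sum_k\delta_k^2.$$
Conditionally, $E\bar X^2=1/n$ and $E(\lambda'\bar Y)^2=W/n^2$. The sum $\sum_kX_ky_k(1-y_k)$ has second moment at most $W(1+\sqrt W)^2$. The sum $\sum_k(1-y_k)(X_k-\bar X)$ has second moment at most $W$.

By the Cauchy–Schwarz and Markov inequalities, $\hat W\ge W-C(1+W)/\sqrt n$ with conditional probability at least $1/2$. The claim with $C_2=2C$ now gives $P(T_1\ge w)\ge AG(w)/2$. Since $A$ and the subsequence are arbitrary, (i) follows.

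*Proof of (ii).* For normal data, $W\sim n\cdot\mathrm{Beta}(d/2,(n-d)/2)$. By (6.15), both kinds of $p$-value are therefore at most $CG(w)$ whenever $W\ge w$.

Let $R_w$ count the tests with $W\ge w$. It is binomial with mean at least $ApG(w)\to\infty$. Thus $R_w\ge ApG(w)/2$ with probability tending to one. If $A\ge2C/\alpha$, this implies $P_{(R_w)}\le\alpha R_w/p$, so B-H makes a rejection. All nulls are true, and hence $\mathrm{FDR}\to1$. ∎

### 6.6 Proofs of Theorems 3.4 and 3.5 and Corollary 3.6

*Proof of Theorem 3.4.* Apply Theorem 3.1 or 3.2 with $L=2\log p$. Uniformly over true nulls and $x\in[p^{-2},1]$, we obtain $P(P_i\le x)=(1+o(1))x$. All critical values lie in this interval for large $p$.

For (i), let $c_j=j\alpha_n/(ps_p)$. If $i$ is rejected, then $R\ge\min\{j:P_i\le c_j\}$. Summation by parts bounds the contribution of a null $i$ to the FDR by
$$\sum_{j<p}\frac{P(P_i\le c_j)}{j(j+1)}+\frac{P(P_i\le c_p)}p=(1+o(1))\frac{\alpha_n}p.$$

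For (ii), let $R^{(i)}$ be the number of rejections after $P_i$ is replaced by zero. By independence, the contribution of a null $i$ is
$$\sum_jj^{-1}P(P_i\le\alpha j/p)\,P(R^{(i)}=j)=(1+o(1))\alpha/p.\qquad∎$$

*Proof of Theorem 3.5.* Use the normalization of Section 6.4. Let $\hat\sigma$ and $\hat\Sigma$ be the sample mean and covariance of the $\hat Z_k$. Theorem 3.1 and (6.12), applied with large fixed $L$, give
$$n(\hat\sigma-\sigma)'\hat\Sigma^{-1}(\hat\sigma-\sigma)=d+O_P(\sqrt d),$$
because $d^2/n=o(\sqrt d)$.

We also have $\|\hat\Sigma-I\|=O_P(\sqrt{d/n})$. Hence $n\sigma'\hat\Sigma^{-1}\sigma=\nu_i(1+o_P(1))$ and
$$n\sigma'\hat\Sigma^{-1}(\hat\sigma-\sigma)=\sqrt{\nu_i}\;O_P(1+d/\sqrt n).$$
Since $\nu_i/\sqrt d\to\infty$, it follows that $T_i=d+\nu_i(1+o_P(1))$, uniformly over $i\in\mathcal S$.

Define $t^*$ by $G(t^*)=\alpha_np^\vartheta/(2ps_p)$. The Laurent–Massart bound gives $t^*\le d+(2+o(1))(\sqrt{d\ell}+\ell)$. By Markov's inequality, the proportion of $i\in\mathcal S$ with $T_i\ge t^*$ tends to one in probability. Once that proportion exceeds $1/2$, the B-Y procedure rejects every hypothesis with $T_i\ge t^*$. ∎

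*Proof of Corollary 3.6.* The enlarged product vector has block-diagonal covariance, with blocks $\Sigma_i$ and $\mathrm{Var}(X_i)I$. Thus $\nu_i$ is unchanged, and (S) holds with a constant depending only on $K$.

The new dimension $\tilde d=d+d'$ satisfies
$$\tilde d=o(\log p),\qquad\frac{(\log p)^3}{n\tilde d}\le\frac{\log p}{\sqrt n}\to0,\qquad\frac{\tilde d^{\,3}\log p}{n^2}\to0.$$
So $\log p=o(L_*(n,\tilde d))$ and $(\tilde d\ell)^{1/2}=o(\ell)$. Theorems 3.2, 3.4 and 3.5 apply. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995), "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *J. R. Stat. Soc. B*, 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001), "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, 29, 1165–1188.

Cai, T., Cai, T. T., Liao, K. and Liu, W. (2019), "Large-scale simultaneous testing of cross-covariance matrices with applications to PheWAS," *Statist. Sinica*, 29.

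Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013), "From Stein identities to moderate deviations," *Ann. Probab.*, 41, 262–293.

Eaton, M. L. and Efron, B. (1970), "Hotelling's $T^2$ test under symmetry conditions," *J. Amer. Statist. Assoc.*, 65, 702–711.

Fan, J., Hall, P. and Yao, Q. (2007), "To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied?" *J. Amer. Statist. Assoc.*, 102, 1282–1288.

Fang, X., Liu, S.-H. and Shao, Q.-M. (2023), "Cramér-type moderate deviation for quadratic forms with a fast rate," *Bernoulli*, 29; arXiv:2111.00679.

Gaunt, R. E., Pickett, A. M. and Reinert, G. (2017), "Chi-square approximation by Stein's method with application to Pearson's statistic," *Ann. Appl. Probab.*, 27, 720–756.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021), "On the phase transition of Wilks' phenomenon," *Biometrika*, 108, 741–748.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026), "A geometric proof of multivariate self-normalized moderate deviations via ridge regularization," arXiv:2611.05822.

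Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003), "Self-normalized Cramér-type large deviations for independent random variables," *Ann. Probab.*, 31, 2167–2215.

Koltchinskii, V. and Mendelson, S. (2015), "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 12991–13008.

Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 28, 1302–1338.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026), "Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method," arXiv:2611.08074.

Liu, W. and Shao, Q.-M. (2013), "A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests," *Ann. Statist.*, 41, 296–322.

Liu, W. and Shao, Q.-M. (2014), "Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control," *Ann. Statist.*, 42, 2003–2025.

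Pan, G. M. and Zhou, W. (2011), "Central limit theorem for Hotelling's $T^2$ statistic under large dimension," *Ann. Appl. Probab.*, 21, 1860–1910.

Shao, Q.-M. (1999), "A Cramér type large deviation result for Student's $t$-statistic," *J. Theoret. Probab.*, 12, 385–398.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
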